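# An Sℓ₁LP-Secant Approach with Optimal Order of Convergence at Underdetermined and Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Wright proved that sequential ℓ₁-linear programming converges quadratically to a fully determined solution, given strict complementarity and a condition on the trust-region radius. We extend this theorem to underdetermined and degenerate solutions by adding a secant phase. Each iteration still uses one linear program and one evaluation of the constraints and their first derivatives. The resulting Q-order is the positive root $\tau_w$ of $\tau^{w+1}=\tau^w+1$, where $w$ is the largest number of degrees of freedom at the solution that affect a single nonlinear term. No constraint qualification, strict complementarity, or radius condition is needed. Fully determined solutions have $w=0$ and order 2. At underdetermined solutions we assume quadratic growth and Lipschitz second derivatives. A matching lower bound shows that $\tau_w$ is optimal for every $w$. For AC load shedding, $w\le3$ on every network.

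**Keywords:** composite nonsmooth optimization, sequential linear programming, secant methods, partial separability, order of convergence

## 1 Introduction

The operator of a damaged power network must decide how much load to drop so that the power flow equations become solvable. Kim and Wright (2016) model this task as a bound-constrained ℓ₁-penalty problem and solve it by trust-region sequential ℓ₁-linear programming (Sℓ₁LP). Their main result (Theorem 6) gives quadratic convergence to a stationary accumulation point $x^*$ under three hypotheses:

- $x^*$ is *fully determined*: the active constraint gradients form a basis of $\mathbb R^n$.
- Strict complementarity holds.
- At some iterate close enough to $x^*$, the trust-region radius is at least twice the error.

For underdetermined solutions they use a heuristic based on second derivatives. We ask what order can be attained without the three hypotheses, using only one first-order evaluation per iteration.

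### 1.1 Our Approach

Let $q$ be the dimension of the null space of the active constraint gradients at $x^*$. Write the constraints as a sum of nonlinear terms, and let the *width* $w\le q$ be the largest dimension of this null space as seen by a single term (Definition 1). If no structure is known, there is one term and $w=q$. Let $\tau_w$ be the positive root of $\tau^{w+1}=\tau^w+1$, so that
$$\tau_0=2,\qquad \tau_1\approx1.618,\qquad \tau_2\approx1.466,\qquad \tau_3\approx1.380 .$$

We prove three results.

1. Sℓ₁LP with a secant phase converges with Q-order $\tau_w$ (Theorem 9). For $q=0$ this is quadratic convergence without linear independence, strict complementarity, or a radius condition. For $q\ge1$ we assume quadratic growth and Lipschitz second derivatives. The method does not know $q$ or $w$ in advance.
2. No deterministic method using the same evaluations has a higher order on all such problems of width $w$ (Theorem 10).
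3. For load shedding, the order is at least $\tau_3$, whatever the size of the network and the value of $q$ (Corollary 11).

Some change to Sℓ₁LP is unavoidable. For $x_2+2|x_1^2-x_2|$ on $\mathbb R^2$, the linearized model is unbounded below when $x_1\neq0$, so every step reaches the trust-region boundary. The radius shrinks by at most a fixed factor per iteration. The rate is therefore at best linear, unless an iterate has $x_1=0$ exactly.

The secant phase rests on two devices. First, each iterate is displaced tangentially by a prescribed amount, in one of $w$ directions that serve all nonlinear terms at once. Second, the steps need only be tangent to within the square root of the accuracy required of the curvature estimate, because symmetry of second derivatives squares this error. The order thus depends on neither the number of variables nor the number of constraints.

### 1.2 Previous Work

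Quadratic convergence of linearization methods at strongly unique minimizers is classical. See Womersley (1985), and Zhang (1989) for a trust-region version. Strong uniqueness implies $q=0$. Burke and Ferris (1995) allow nonisolated solutions under a regularity condition, a situation we do not cover.

Second derivatives give fast convergence at many degenerate solutions. Anitescu (2002) assumes quadratic growth and the Mangasarian–Fromovitz condition. Izmailov and Solodov (2004) and Hang and Sarabi (2026) assume second-order sufficiency but no constraint qualification. Gebken and Ulbrich (2026) use higher-order models under growth conditions.

With first derivatives only, reduced-Hessian methods converge superlinearly in one or two steps when the constraint gradients are independent (Nocedal and Overton 1985; Gilbert 1989). Griewank and Toint (1982) introduced termwise updates for partially separable functions and proved superlinear convergence. Superlinear convergence need not give a Q-order above one, even for BFGS (Liu et al. 2026).

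For $n$ equations in $n$ unknowns, the sequential secant method has R-order at least $\tau_n$ if its steps stay in general position (Ortega and Rheinboldt 1970, Section 11.3). Griewank et al. (2006) attain that order without the positional assumption, using derivative-vector products. These results, together with partitioned updating, are the closest precedents for our rate.

We borrow several tools. Rank identification by singular values follows Izmailov and Solodov (2004). Imposing the rank deficiency as extra equations is a form of deflation (Leykin et al. 2006). Prescribed, doubly exponentially decreasing scales and repeated trials of a local method appear in Gebken and Ulbrich (2026). Our directions come from the rank-preserving matrices of Gabizon and Raz (2008). The lower bound uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

### 1.3 Outline

Section 2 states the problem and the assumption. Section 3 presents the algorithm and its convergence theory, and Section 4 proves the lower bound. Section 5 treats power systems.

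## 2 Formulation and Notation

### 2.1 Problem Formulation and Optimality Conditions

Let $\Omega=\{x\in\mathbb R^n:\underline x\le x\le\overline x\}$, where $\underline x<\overline x$ and bounds may be infinite. For $\omega>0$, the problem is
$$\min_{x\in\Omega}\ \phi(x):=p^Tx+\omega\|c(x)\|_1,\qquad c(x)=Lx+\sum_{i=1}^N g^i(x). \tag{1}$$
Each *element* $g^i:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz Jacobian and depends only on $U_ix$. The matrices $L$ and $U_i$ are known. An *evaluation* returns the values and Jacobians of the elements at one point.

The choice $N=1$, $U_1=I$ imposes no structure. One may also take each constraint as an element and let $U_i$ select its variables. In both cases an evaluation amounts to computing $c(x)$ and $\nabla c(x)$.

For $x\in\Omega$, define the model $\phi_x(d)=p^T(x+d)+\omega\|c(x)+\nabla c(x)d\|_1$ and
$$\chi(x)=\phi(x)-\min\{\phi_x(d):x+d\in\Omega,\ \|d\|_\infty\le1\}.$$
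Computing $\chi(x)$ takes one linear program. We call $x$ *stationary* if $\chi(x)=0$. Since $\phi_x$ is convex, this is equivalent to the first-order conditions for (1).

An Sℓ₁LP iteration (Kim and Wright 2016, Algorithm 1) minimizes $\phi_{x^k}(d)$ subject to $x^k+d\in\Omega$ and $\|d\|_\infty\le\Delta^k$. The ratio of actual to predicted decrease determines acceptance and the next radius. The iterates lie in $\Omega$, and $\phi(x^k)$ is nonincreasing. By their Theorem 3, if $\phi$ is bounded below and the iterates are bounded, then some accumulation point is stationary.

### 2.2 Degrees of Freedom and Width

**Definition 1.** For $x\in\Omega$, let $\mathcal A(x)$ index the variables at a bound and let $\mathcal E(x)=\{a:c_a(x)=0\}$. Set
$$\mathcal T(x)=\{d:d_{\mathcal A(x)}=0,\ \nabla c_{\mathcal E(x)}(x)d=0\}.$$
The number of *degrees of freedom* is $q(x)=\dim\mathcal T(x)$. The *width* is $w(x)=\max_i w_i(x)$, where $w_i(x)=\dim U_i\mathcal T(x)$.

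We use the following condition at a stationary point $x^*$.

**Assumption 1.** Either $q(x^*)=0$, or the elements have Lipschitz second derivatives near $x^*$ and, for some $\kappa>0$,
$$\phi(x)\ge\phi(x^*)+\kappa\|x-x^*\|^2\qquad\text{for all }x\in\Omega\text{ near }x^*. \tag{2}$$

A fully determined solution has $q=0$ and so satisfies the assumption.

We estimate the quantities of Definition 1 from a point $x\in\Omega$ and a tolerance $t\in(0,1)$. Let $\mathcal A$ index the variables within $t$ of a bound, and let $\mathcal E=\{a:|c_a(x)|\le t\}$. Writing $\operatorname{rank}_t$ for the number of singular values exceeding $t$, set
$$M=\begin{bmatrix}\nabla c_{\mathcal E}(x)\\ I_{\mathcal A}\end{bmatrix},\quad q=n-\operatorname{rank}_tM,\quad w_i=\operatorname{rank}_t\begin{bmatrix}M\\U_i\end{bmatrix}-\operatorname{rank}_tM,\quad w=\max_iw_i .$$
We call these the *estimates at $(x,t)$*.

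**Lemma 2.** (a) *The function $\chi$ is locally Lipschitz on $\Omega$.*

(b) *Let $x^*\in\Omega$. If $t$ and $\|x-x^*\|/t$ are small enough, the estimates at $(x,t)$ equal the true quantities at $x^*$.*

*Proof.* (a) Let $d$ be feasible in the definition of $\chi(x)$, let $x'\in\Omega$, and let $x'+d'$ be the projection of $x'+d$ onto $\Omega$. Then $\|d'\|_\infty\le1$ and $\|d'-d\|\le\|x'-x\|$. The claim follows because $\phi_x(d)$ is locally Lipschitz in $(x,d)$.

(b) Every quantity compared with $t$ is locally Lipschitz in $x$. Those that vanish at $x^*$ are $O(\|x-x^*\|)$, and the others are bounded away from zero. This identifies first the index sets and then the ranks. ∎

### 2.3 Other Notation

Unmarked norms are Euclidean or Frobenius norms. A set used as a subscript selects rows or components. For a vector-valued bilinear map $B$ and a matrix $Z$, we write $B[d,Z]$ for the matrix with columns $B[d,z]$, where $z$ runs over the columns of $Z$. The Sℓ₁LP iterates are $x^k$, and the points of a secant phase are $x_j$.

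## 3 Sℓ₁LP with a Secant Phase

### 3.1 Algorithm Description

A phase starts from an iterate $x^k$ and a parameter $\sigma\in(0,1)$. It is set up in four steps.

**(S1) Active sets.** Compute the estimates $\mathcal A,\mathcal E,q,w_i,w$ at $(x^k,\sigma)$. Obtain $\tilde x$ from $x^k$ by moving the variables in $\mathcal A$ to their nearest bounds, and evaluate at $\tilde x$. Define
$$h(x)=\Big(p^Tx+\omega\sum_{a\notin\mathcal E}\operatorname{sign}(c_a(\tilde x))\,c_a(x),\ \ c_{\mathcal E}(x)\Big).$$
Thus $h(x)$ is a linear function plus $Pc(x)$, for a constant matrix $P$.

**(S2) Basis.** Apply $n-|\mathcal A|-q$ steps of Gaussian elimination with complete pivoting to the columns of $\nabla c_{\mathcal E}(\tilde x)$ outside $\mathcal A$. Let $\mathcal R$ index the pivot rows, and let $\mathcal S$ index the $q$ nonpivot columns. Define matrices $Y(x)$ and $Z(x)$, with zero rows in $\mathcal A$, by
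$$\nabla c_{\mathcal R}(x)Y=I,\quad Y_{\mathcal S}=0,\qquad \nabla c_{\mathcal R}(x)Z=0,\quad Z_{\mathcal S}=I .$$
Then
$$d=Z(x)d_{\mathcal S}+Y(x)\nabla c_{\mathcal R}(x)d\qquad\text{whenever }d_{\mathcal A}=0. \tag{3}$$

**(S3) Directions.** If $q=0$, all terms below that contain $Z$ are absent. If $w=0<q$, abandon the phase. Otherwise, let $V(s)$ be the $q\times w$ matrix with $(a,b)$ entry $s^{ab}$. Choose $s\in\{1,\dots,Nqw^2+1\}$ to maximize
$$\min_{i:\,w_i>0}\ \big(\text{the $w_i$-th largest singular value of }U_iZ(\tilde x)V(s)\big).$$
Let $v_j$, $j\in\mathbb Z$, cycle through the columns of $V(s)$. Note that $\|v_j\|\ge1$.

**(S4) Scales.** Put $\tau=\tau_w$ and $\delta_j=\sigma^{1+\tau^j}$. These numbers decrease with $j$ and are at most $\sigma$. For $j\ge0$,
$$\delta_j\delta_{j-w}=\sigma\delta_{j+1},\qquad \delta_{j+1}=\sigma^{1-\tau}\delta_j^{\tau},\qquad \delta_j/\delta_{j-1}\le\sigma^{1-1/\tau}. \tag{4}$$
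Set $\hat x_0=\tilde x$, and evaluate at $x_l=\tilde x+\delta_lZ(\tilde x)v_l$ for $l=-w,\dots,0$.

Iteration $j=0,1,\dots$ of the phase begins by estimating curvature. Among symmetric bilinear maps $B^i$ with $B^i[d,\cdot]=0$ for all $d\in\ker U_i$, choose the minimizer of
$$\delta_{j-w}^2\|B^i\|^2+\sum_{l=j-w}^{j-1}\delta_l^{-2}\big\|\nabla g^i(x_l)-\nabla g^i(x_j)-B^i[x_l-x_j,\cdot]\big\|^2 . \tag{5}$$
Set $B=\sum_iB^i$, $Y=Y(x_j)$, $Z=Z(x_j)$, and $W=PB-\nabla h(x_j)YB_{\mathcal R}$. Next solve
$$\min_{u\in\mathbb R^q}\ \big\|\nabla h(x_j)Z+W[d,Z]\big\|,\qquad d=-Yc_{\mathcal R}(x_j)+Zu, \tag{6}$$
and define
$$\hat x_{j+1}=x_j+d-\tfrac12YB_{\mathcal R}[d,d],\qquad x_{j+1}=\hat x_{j+1}+\delta_{j+1}Zv_{j+1}. \tag{7}$$
Problems (5) and (6) are linear least-squares problems. Problem (6) drives the reduced gradients of the objective and of all active constraints to zero together. This is why no constraint qualification is needed.

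We evaluate at $x_{j+1}$ and continue if the following tests hold.

- **(T1)** $\chi(x_j)\le\delta_j^{1/2}$ and $\phi(x_j)\le\phi(x^k)+\delta_j^{1/2}$.
- **(T2)** The estimate of the width at $(x_j,\delta_j^{1/2})$ equals $w$.
- **(T3)** $\|Y\|+\|Z\|\le1/\sigma$ and $\|\hat x_{j+1}-\hat x_j\|\le\delta_j/2$.

The phase is abandoned if a test fails, a required pivot or basis matrix is singular, (6) has more than one solution, or a point to be evaluated lies outside $\Omega$.

> **Algorithm 1.** Given $x^0\in\Omega$ and $\Delta^0>0$, repeat for $k=0,1,\dots$
>
> 1. Stop if $x^k$ is stationary.
> 2. Let $\sigma_k$ be the largest $\sigma\in\{\frac12,\frac14,\dots\}$ such that no earlier phase with parameter $\sigma$ started within distance $\sigma^4/2$ of $x^k$.
> 3. Run a phase from $(x^k,\sigma_k)$.
> 4. If the phase is abandoned, discard its points and perform one Sℓ₁LP iteration from $(x^k,\Delta^k)$.

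The *iterates* of Algorithm 1 are the points $x^k$, followed by the points of the last phase if that phase never ends. Each iteration of a phase costs one evaluation, one linear program (for the test (T1)), and linear algebra of polynomial size.

When $q=0$, (5) gives $B=0$, and (7) is Newton's method for $c_{\mathcal R}=0$ with the active bounds fixed. Under the hypotheses of Kim and Wright, this is the step that Sℓ₁LP itself takes (their Lemmas 4 and 5).

### 3.2 Global Convergence Properties

The tests ensure that a phase can continue forever only by converging at the claimed rate.

**Lemma 3.** *If a phase started at $x^k$ never ends, its points converge to a stationary point $x^\infty$ with $\phi(x^\infty)\le\phi(x^k)$ and $w(x^\infty)=w$. For some $C$ and all large $j$,*
$$\|x_{j+1}-x^\infty\|\le C\|x_j-x^\infty\|^{\tau_w}.$$

*Proof.* Since $\delta_{j+1}/\delta_j\to0$, test (T3) shows that $\hat x_j$ has a limit $x^\infty$ and that $\|\hat x_j-x^\infty\|\le\frac23\delta_j$ for large $j$. The matrices $Z(x_j)$ are bounded, so $\|x_j-x^\infty\|=O(\delta_j)$. Tests (T1) and (T2) and Lemma 2 now give the first assertion.

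If $q\ge1$, then $Z_{\mathcal S}=I$ gives $\|x_j-\hat x_j\|\ge\delta_j$. Hence $\|x_j-x^\infty\|\ge\delta_j/3$ for large $j$, and the rate follows from the second identity in (4).

If $q=0$, then $c_{\mathcal R}(x_j)=-\nabla c_{\mathcal R}(x_j)(x_{j+1}-x_j)\to0$, so $c_{\mathcal R}(x^\infty)=0$. By (3) and boundedness of $Y(x_j)$,
$$x_{j+1}-x^\infty=Y(x_j)\big(\nabla c_{\mathcal R}(x_j)(x_j-x^\infty)-c_{\mathcal R}(x_j)\big)=O(\|x_j-x^\infty\|^2).\qquad∎$$

**Theorem 4.** *If $\phi$ is bounded below and the iterates are bounded, Algorithm 1 either stops at a stationary point or has a stationary accumulation point.*

*Proof.* If some phase never ends, apply Lemma 3. Otherwise the iterates are those of Sℓ₁LP, and Theorem 3 of Kim and Wright applies. ∎

### 3.3 Fast Local Convergence

It remains to show that some phase does continue forever. Fix a stationary point $x^*$ satisfying Assumption 1, and put $\mathcal T=\mathcal T(x^*)$. Lemmas 5–8 concern a phase with
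$$\|x^k-x^*\|\le\sigma^4 \tag{8}$$
and hold for all sufficiently small $\sigma$. The setup can select only finitely many bases and values of $s$. Constants in $O(\cdot)$ are therefore independent of $\sigma$, $x^k$, and $j$. We write $J=\nabla c_{\mathcal R}(x^*)$, $Y^*=Y(x^*)$, and $Z^*=Z(x^*)$.

**Lemma 5.** (a) *The estimates in (S1) are the true quantities at $x^*$. Moreover, $\tilde x_{\mathcal A}=x^*_{\mathcal A}$ and $\|\tilde x-x^*\|\le\sigma^4$.*

(b) *The maps $Y$ and $Z$ are defined and Lipschitz near $x^*$, and the range of $Z^*$ is $\mathcal T$.*

(c) *If $w\ge1$, then $U_iZ^*v_1,\dots,U_iZ^*v_w$ span $U_i\mathcal T$ for every $i$.*

*Proof.* Part (a) follows from Lemma 2(b) and (8).

(b) At $x^*$, the matrix factored in (S2) has rank $\rho=n-|\mathcal A|-q$. Before each pivot, the Schur complement, padded with zeros, differs from the factored matrix by a matrix of rank less than $\rho$. Its largest entry in absolute value is thus at least $(mn)^{-1/2}$ times the $\rho$-th singular value of the factored matrix. So the determinant of the selected block is bounded away from zero, and the same block is nonsingular at $x^*$. By (3), the range of $Z^*$ contains $\mathcal T$. Both spaces have dimension $q$.

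(c) Fix $i$ with $w_i>0$. Identify a row vector $(\alpha_1,\dots,\alpha_q)$ with the polynomial $\sum_a\alpha_aX^a$. The row space of $U_iZ^*$ has a basis $\pi_1,\dots,\pi_{w_i}$ of strictly increasing degrees. In the expansion of $\det(\pi_a(s^b))_{a,b\le w_i}$, the diagonal term has strictly the largest degree, by the rearrangement inequality. The determinant is therefore a nonzero polynomial in $s$ of degree at most $qw^2$.

Hence some candidate $s$ gives $\operatorname{rank}U_iZ^*V(s)=w_i$ for all $i$. As $\tilde x\to x^*$, the criterion in (S3) has a positive limit for such candidates and tends to zero for the others. The selected $s$ therefore has the required property. ∎

For the next two lemmas, let $q\ge1$. Put $H^i=\nabla^2g^i(x^*)$ and $H=\sum_iH^i$, and define
$$\mathcal L(x)=h(x)-\nabla h(x^*)Y^*c_{\mathcal R}(x),\qquad W^*=\nabla^2\mathcal L(x^*)=PH-\nabla h(x^*)Y^*H_{\mathcal R}.$$

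**Lemma 6.** *We have $\nabla\mathcal L(x^*)d=0$ whenever $d_{\mathcal A}=0$. The linear map $K^*:u\mapsto W^*[Z^*u,Z^*]$ is injective, and $w\ge1$.*

*Proof.* For small $t\in\mathcal T$, we have $x^*\pm t\in\Omega$ and $\phi_{x^*}(\pm t)=\phi(x^*)\pm\nabla h_1(x^*)t$. Stationarity gives $\nabla h_1(x^*)t=0$, and so $\nabla h(x^*)Z^*=0$. Thus $\nabla\mathcal L(x^*)$ annihilates both $Z^*$ and $Y^*$. The first claim follows from (3).

Suppose that $K^*u=0$ and $t=Z^*u\ne0$. For small $\alpha>0$, the point
$$x(\alpha)=x^*+\alpha t-\tfrac12\alpha^2Y^*H_{\mathcal R}[t,t]$$
lies in $\Omega$ and satisfies $c_{\mathcal R}(x(\alpha))=O(\alpha^3)$. Since $W^*[t,t]=0$, we also have $\mathcal L(x(\alpha))=\mathcal L(x^*)+O(\alpha^3)$. Hence $h(x(\alpha))=h(x^*)+O(\alpha^3)$. Near $x^*$ we have $\phi=h_1+\omega\|c_{\mathcal E}\|_1$, so $\phi(x(\alpha))=\phi(x^*)+O(\alpha^3)$. This contradicts (2).

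Finally, $w=0$ would give $H[t,\cdot]=0$ for all $t\in\mathcal T$, and hence $K^*=0$. ∎

Write $e_l=x_l-x^*$. We will show by induction that
$$\|e_l-\delta_lZ^*v_l\|\le\sigma^{1/2}\delta_l,\qquad \|Je_l\|\le\delta_l^{3/2}. \tag{9}$$
The next lemma is the central estimate. Although $B$ need not approximate $H$, it is accurate on pairs of nearly tangent vectors.

**Lemma 7.** *Let $j\ge0$, put $\eta=\delta_{j-w}$, and suppose that (9) holds for $j-w\le l\le j$. Call a vector $a$ nearly tangent if $a_{\mathcal A}=0$, $a=O(1)$, and $Ja=O(\eta^{1/2})$. Then $B=O(1)$ and $W=O(1)$, and for nearly tangent $a$ and $b$,*
$$(B-H)[a,b]=O(\eta),\qquad (W-W^*)[a,b]=O(\eta).$$

*Proof.* Fix $i$, and let $u_l=(x_l-x_j)/\delta_l$ for $j-w\le l<j$. By (9) and Taylor's theorem,
$$\nabla g^i(x_l)-\nabla g^i(x_j)=H^i[x_l-x_j,\cdot]+O(\delta_l^2).$$
The map $H^i$ is admissible in (5) and gives the value $O(\eta^2)$. Consequently $D=B^i-H^i$ satisfies
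$$D=O(1),\qquad D[u_l,\cdot]=O(\eta). \tag{10}$$

By (9), $Ju_l=O(\eta^{1/2})$. The vector $t_l=u_l-Y^*Ju_l$ lies in $\mathcal T$. By (4) and (9), $t_l-Z^*v_l\to0$ as $\sigma\to0$, uniformly in $j$. The $w$ vectors $v_l$ are all the columns of $V(s)$. By Lemma 5(c), the map $\alpha\mapsto\sum_l\alpha_lU_it_l$ from $\mathbb R^w$ to $U_i\mathcal T$ is a small perturbation of a surjection, so it has a bounded right inverse.

Apply this right inverse to $U_i(a-Y^*Ja)$, and then replace each $t_l$ by $u_l$. We obtain
$$a=\sum_l\alpha_lu_l+a'+a'',\qquad \alpha=O(1),\quad a'=O(\eta^{1/2}),\quad U_ia''=0 .$$
Write $b=\sum_l\beta_lu_l+b'+b''$ in the same way. Since $D$ is symmetric and vanishes when either argument lies in $\ker U_i$, (10) gives
$$D[a,b]=\sum_l\alpha_lD[u_l,b]+\sum_l\beta_lD[u_l,a']+D[a',b']=O(\eta).$$
Summing over $i$ proves the claims for $B$. Those for $W$ follow because $\nabla h(x_j)Y(x_j)=\nabla h(x^*)Y^*+O(\delta_j)$ and $\delta_j\le\eta$. ∎

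**Lemma 8.** *If $\phi(x^*)\le\phi(x^k)$, the phase never ends.*

*Proof.* We show that all steps are defined and that
$$e_j=O(\delta_j)\quad(j\ge-w),\qquad \hat x_j-x^*=O(\sigma\delta_j)\quad(j\ge0). \tag{11}$$
These estimates imply the lemma. The points agree with $x^*$ on $\mathcal A$ and lie within $O(\sigma)$ of it, so they belong to $\Omega$. Test (T1) holds because $\chi$ and $\phi$ are locally Lipschitz, $\chi(x^*)=0$, and $\phi(x^*)\le\phi(x^k)$. Test (T2) holds by Lemma 2(b), and (T3) holds by Lemma 5(b) and (11).

If $q=0$, then $x_j=\hat x_j$ are Newton iterates for a nonsingular system. The bound $\|e_j\|\le\sigma\delta_j$ holds for $j=0$. It implies $e_{j+1}=O(\sigma^2\delta_j^2)=O(\sigma^3\delta_{j+1})$, so it holds for all $j$.

Now let $q\ge1$. For $-w\le l\le0$ we have $\sigma^4\le\delta_l^2$, so $e_l=\delta_lZ^*v_l+O(\delta_l^2)$. Since $JZ^*=0$, (9) holds for these $l$. Also $\|\hat x_0-x^*\|\le\sigma\delta_0$. Assume (9) up to an index $j\ge0$, and put $\eta=\delta_{j-w}$. The vector $e_j/\delta_j$ and the columns of $Z=Z^*+O(\delta_j)$ are nearly tangent.

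*The step.* Because $\nabla c_{\mathcal R}(x_j)Z=0$, Lemma 6 gives
$$\nabla h(x_j)Z=\nabla\mathcal L(x_j)Z=W^*[e_j,Z]+O(\delta_j^2).$$
Consider the trial value $u=-(e_j)_{\mathcal S}$ in (6). By (3) and $c_{\mathcal R}(x_j)=\nabla c_{\mathcal R}(x_j)e_j+O(\delta_j^2)$, it gives $d=-e_j+O(\delta_j^2)$. By Lemma 7, its residual is
$$(W^*-W)[e_j,Z]+O(\delta_j^2)=O(\eta\delta_j).$$
The linear part of the residual is $u\mapsto W[Zu,Z]$. This map equals $K^*+O(\eta)$ and is uniformly injective by Lemma 6. Thus (6) has a unique solution, which lies within $O(\eta\delta_j)$ of the trial value. The correction in (7) is $O(\delta_j^2)$, so
$$d=-e_j+O(\eta\delta_j),\qquad \hat e:=\hat x_{j+1}-x^*=O(\eta\delta_j)=O(\sigma\delta_{j+1}). \tag{12}$$

*The normal error.* By (12), $d/\delta_j$ is nearly tangent. Since $c_{\mathcal R}(x_j)+\nabla c_{\mathcal R}(x_j)d=0$, expansion about $x_j$ and Lemma 7 give
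$$c_{\mathcal R}(\hat x_{j+1})=\tfrac12(H-B)_{\mathcal R}[d,d]+O(\delta_j^3)=O(\eta\delta_j^2).$$
Hence $J\hat e=c_{\mathcal R}(\hat x_{j+1})+O(\|\hat e\|^2)=O(\eta\delta_j^2)=O(\delta_j\delta_{j+1})$.

*The displacement.* We have $e_{j+1}=\hat e+\delta_{j+1}Z^*v_{j+1}+O(\delta_j\delta_{j+1})$. Moreover, (4) gives $\delta_j^2\le\sigma\delta_{j+1}$. Therefore
$$e_{j+1}-\delta_{j+1}Z^*v_{j+1}=O(\sigma\delta_{j+1}),\qquad Je_{j+1}=O(\delta_j\delta_{j+1})=O(\sigma^{1/2}\delta_{j+1}^{3/2}).$$
Both bounds improve on (9) by a factor $O(\sigma^{1/2})$. For small $\sigma$ the induction closes, and (9) and (12) give (11). ∎

We can now prove the main result.

**Theorem 9.** *Suppose that Algorithm 1 does not stop, and that its iterates have a stationary accumulation point $x^*$ satisfying Assumption 1. Let $w=w(x^*)$. After finitely many evaluations, the algorithm enters a phase that never ends. The points of this phase converge to $x^*$, with one evaluation per iteration, and*
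$$\|x_{j+1}-x^*\|\le C\,\|x_j-x^*\|^{\tau_w}$$
*for some $C$ and all large $j$. In particular, convergence is quadratic whenever the active constraint gradients span $\mathbb R^n$.*

*Proof.* Suppose that every phase ends. Then $x^*$ is an accumulation point of $\{x^k\}$, and $\phi(x^*)\le\phi(x^k)$ for all $k$. Fix a power of two $\sigma$ small enough for Lemma 8. No phase with parameter $\sigma$ can start within distance $\sigma^4$ of $x^*$.

There are infinitely many $k$ with $\|x^k-x^*\|\le\sigma^4/2$. For each of them, $\sigma$ is eligible in step 2 but cannot be selected, so $\sigma_k>\sigma$. Only finitely many parameter values exceed $\sigma$. Starting points that share a value $\sigma'$ are more than $(\sigma')^4/2$ apart, so a bounded set contains only finitely many of them. This is a contradiction.

Hence some phase never ends. By Lemma 3 the iterates converge, necessarily to $x^*$, at the stated rate. ∎

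## 4 Optimality of the Order

A *first-order method* is a deterministic rule that knows $p,\omega,\Omega,L$, and the $U_i$, and selects each evaluation point from the results of earlier evaluations. Its memory and arithmetic are unrestricted. In this section, $x_0,x_1,\dots$ denote its evaluation points.

**Theorem 10.** *For each $w\ge0$ there are $\varepsilon\in(0,1)$ and data $p,\omega,\Omega,L,U_i$ with the following property. For every first-order method, there are elements $g^i$ such that (1) has a unique stationary point $x^*$, this point has width $w$ and satisfies Assumption 1, and*
$$\|x_k-x^*\|\ge\varepsilon^{\tau_w^k}\qquad\text{for all }k\ge0 .$$
*The elements are $C^3$ if $w\ge1$ and $C^2$ if $w=0$.*

*Proof.* Constants in $O(\cdot)$ depend only on $w$. For a sufficiently small $\gamma>0$, define
$$r_{-w}=\dots=r_0=\gamma,\qquad r_{k+1}=\gamma2^{-k}r_kr_{k-w}.$$
Then $r_{k+1}\le\gamma^2r_k$ for $k\ge0$. Put $f_k=\tau_w^{-k}\ln(1/r_k)$. Since $\tau_w^{-1}+\tau_w^{-w-1}=1$, the number $f_{k+1}$ is a convex combination of $f_k$ and $f_{k-w}$ plus a term that is summable in $k$. So $f_k$ is bounded, and $r_k/2\ge\varepsilon^{\tau_w^k}$ for some $\varepsilon\in(0,1)$. It suffices to force $\|x_k-x^*\|\ge r_k/2$.

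Let $\beta$ be a fixed smooth function that equals one near the origin and is supported in the open unit ball. We first treat $w\ge1$.

*The problem.* Fix unit vectors $b_1,\dots,b_N\in\mathbb R^{w+1}$, including the coordinate vectors, such that every unit vector is within $1/10$ of one of them. Let $Q_i=I-b_ib_i^T$. Take $x=(y,z)\in\Omega=\mathbb R^{w+1}\times\mathbb R$, $U_ix=Q_iy$, and
$$\phi(x)=z+2|F(y)-z|,\qquad F=\sum_ig^i .$$
We will have $\nabla^2F=I+O(\gamma)$ everywhere. The only stationary point is then $x^*=(y^*,F(y^*))$, where $y^*$ minimizes $F$. Here $\mathcal T(x^*)=\mathbb R^{w+1}\times\{0\}$, so the width is $w$. Condition (2) follows from $\phi(x)\ge F(y)+|F(y)-z|$.

*The induction.* We answer the query $x_k=(y_k,z_k)$ using provisional smooth elements whose sum $F_k$ has minimizer $a_k$. Let $\Pi_k$ be the affine hull of the points $y_l$ with $\max(0,k-w+1)\le l\le k$. We maintain
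$$\operatorname{dist}(a_k,\Pi_k)\ge r_k,\qquad \|Q_i(y_k-a_k)\|\ge r_k\ \text{ for all }i, \tag{13}$$
together with $a_k-a_{k-1}=O(r_k)$ for $k\ge1$. For small $\gamma$ these properties imply
$$\|Q_i(y_l-a_k)\|\ge r_l/2\qquad\text{for all $i$ and }0\le l\le k. \tag{14}$$
To start, choose $a_0$ satisfying (13), and let $F_0(y)=\frac12\|y-a_0\|^2$. Assign each squared coordinate to an element whose $b_i$ is a different coordinate vector.

*Choosing the next minimizer.* Suppose that the method selects $y_{k+1}$. Since $\dim\Pi_k\le w-1$, there is an affine function $\mu$ with unit gradient that vanishes on $\Pi_k\cup\{y_{k+1}\}$, and hence on $\Pi_{k+1}$. Let $e$ be $a_k$ minus its projection onto $\Pi_k$. Choose a two-dimensional subspace $\mathcal P$ that is orthogonal to $\Pi_k$ and contains $e$ and $\nabla\mu$.

There is a vector $\xi\in\mathcal P$ with $\|\xi\|\le3(N+1)r_{k+1}$ such that
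$$|\mu(a_k+\xi)|\ge2r_{k+1},\qquad \|Q_i(a_k+\xi-y_{k+1})\|\ge2r_{k+1}\ \text{ for all }i. \tag{15}$$
Indeed, each of these $N+1$ conditions fails only within a strip of width $4r_{k+1}$ in $\mathcal P$. For the conditions involving $Q_i$, use $\|Q_iv\|\ge|\nu^Tv|$, where $\nu\in\mathcal P$ is a unit vector orthogonal to $b_i$. By comparison of areas, the strips do not cover the disc of radius $3(N+1)r_{k+1}$.

*Moving the minimizer.* Take the two unit vectors in $\mathcal P$ at $45^\circ$ to $e$. They are orthogonal, and each is within $1/10$ of some $b_i$. Rotating each in $\mathcal P$ by less than $6^\circ$ therefore gives unit vectors $\nu_1,\nu_2$ with $\nu_s\perp b_{i_s}$ for suitable indices $i_1,i_2$. We have $\nu_s^Te\ge r_k/2$, and $\xi=t_1\nu_1+t_2\nu_2$ with $t_s=O(r_{k+1})$.

Put $\rho=r_{k-w}/2$ and $\lambda_s=\min\{\rho,\nu_s^Te\}\ge r_k/2$. For $s=1,2$, add to element $i_s$ the function
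$$\psi_s(y)=-\frac{t_s}{2\lambda_s}\big(\nu_s^T(y-a_k)+\lambda_s\big)^2\,\beta\!\left(\frac{Q_{i_s}(y-a_k)}{\rho}\right).$$
It depends only on $Q_{i_s}y$, because $\nu_s\perp b_{i_s}$.

The value and gradient of $\psi_s$ vanish at $y_0,\dots,y_k$, so earlier answers remain valid. For $l\le k-w$, (14) places $y_l$ outside the support. For $k-w<l\le k$, we have $\nu_s^T(y_l-a_k)=-\nu_s^Te$. Either the squared factor vanishes at $y_l$, or $\nu_s^Te>\rho$ and $y_l$ is again outside the support.

On the support, $|\nu_s^T(y-a_k)+\lambda_s|\le2\rho$. All derivatives of $\psi_s$ of orders zero to three are therefore
$$O\!\left(\frac{r_{k+1}}{r_k\rho}\right)=O(\gamma2^{-k}). \tag{16}$$
Summing these bounds gives $\nabla^2F_{k+1}=I+O(\gamma)$. Since $\nabla F_{k+1}(a_k)=-\xi$, we get $a_{k+1}=a_k+\xi+O(\gamma r_{k+1})$. Now (15) yields (13) at $k+1$.

*The limit.* By (16), the elements converge to $C^3$ functions that are consistent with every answer. The points $a_k$ converge to $y^*$, and (14) gives $\|y_l-y^*\|\ge r_l/2$ for all $l$.

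*The case $w=0$.* Take $\Omega=\mathbb R$, one element, and $\phi=|c|$. Start from $c(x)=x-a_0$ with $a_0=x_0+\gamma$, and let $a_k$ denote the current zero. Given $x_{k+1}$, choose $\xi=\pm2r_{k+1}$ with $|a_k+\xi-x_{k+1}|\ge2r_{k+1}$. Add $-\xi\beta(2(x-a_k)/r_k)$ to $c$.

The derivatives of this term of orders zero to two are $O(\gamma2^{-k})$, so $a_{k+1}=a_k+\xi+O(\gamma r_{k+1})$. As before, $|x_l-a_k|\ge r_l/2$ for $l\le k$, and earlier answers are preserved. The limit is a $C^2$ function with $c'=1+O(\gamma)$. Its zero $x^*$ is the only stationary point, has $q=0$, and satisfies $|x_l-x^*|\ge r_l/2$. ∎

Theorem 10 rules out every R-order above $\tau_w$, and hence every such Q-order. For $w\ge1$ the hard instances have $q=w+1$. We do not claim that $\tau_w$ is optimal on the smaller class with $q=w\ge1$.

## 5 Feasibility Restoration for Power Systems

In the load-shedding model of Kim and Wright (2016, Section 5.2), the shedding variables enter the constraints linearly. The nonlinear terms are constant multiples of
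$$V_aV_b\cos(\theta_a-\theta_b),\qquad V_aV_b\sin(\theta_a-\theta_b),\qquad V_a^2,$$
where $(a,b)$ is a line and $V_a,\theta_a$ are the voltage magnitude and angle at bus $a$. Take one element for each line and one for each bus.

**Corollary 11.** *Apply Algorithm 1 to this model on any network. Suppose that it does not stop and has a stationary accumulation point $x^*$ at which $q(x^*)=0$ or (2) holds. Then it converges to $x^*$ with Q-order at least $\tau_{\min\{q(x^*),3\}}>1.38$.*

*Proof.* The elements are analytic. A line element depends only on $(V_a,V_b,\theta_a-\theta_b)$, and a bus element only on $V_a$. Thus $w(x^*)\le\min\{q(x^*),3\}$. Since $\tau_w$ decreases with $w$, Theorem 9 gives the result. ∎

For these particular formulas, second derivatives are available in closed form. The corollary applies equally to any smooth line model in the same three quantities for which only first derivatives can be computed.

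## 6 Conclusions

Quadratic convergence at fully determined solutions is the case $w=0$ of a general rate. With one first-order evaluation per iteration, the best order that can be guaranteed at solutions of width $w$ satisfying Assumption 1 is exactly $\tau_w$. A safeguarded extension of Sℓ₁LP attains it without a constraint qualification, strict complementarity, or a radius condition.

The results are asymptotic and assume exact arithmetic. The restart rule and the directions were chosen to keep the proofs short, and the constants may be large. We have not tested the method numerically.
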